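# A sharp output-scale threshold for forward-backward kernel equations in deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks learn features by adapting their kernels to data. Fischer et al. (2024) described this adaptation by a large deviation action and a pair of forward-backward equations. They argued that the description is exact when the number of samples $P$ grows in proportion to the width $N$. We determine when this is true. For networks of any fixed depth with bounded smooth activation and readout weight variance $1/(\gamma N)$, the maximal action equals the log-evidence up to $O(N\gamma^{-1/3}+\ln N)$, on every data set with bounded inputs and labels. Posterior kernels are spectrally close to near-maximizers of the action, and all maximizers solve the forward-backward equations. The theory is thus exact as soon as $\gamma\to\infty$, however slowly. For bounded $\gamma$, including the standard scaling, we give data on which it errs by order $N$. The proof rests on two-sided large deviation bounds that are uniform in the number and dimension of the inputs and reach the optimal resolution $N^{-1/2}$.

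## 1 Introduction

At infinite width and in the standard scaling, a Bayesian network is a Gaussian process (NNGP) whose kernel ignores the labels. A theory of feature learning has to explain how the labels reshape the kernels.

Fischer et al. (2024) write the prior of a deep network as a mixture of Gaussian processes and replace the law of the mixing kernels by its large deviation approximation. This gives an action $\mathcal S$, whose stationary points obey a forward equation for the kernels and a backward equation for their conjugates. Their main claim is that this is exact in the proportional limit $P/N\to\alpha\in(0,\infty)$. The argument invokes the Gärtner-Ellis theorem. That theorem concerns vectors of fixed dimension, while the kernels here have order $N^2$ entries.

We show that the claim is decided by the feature scale $\gamma$, the factor by which the readout variance is reduced. Standard scaling is $\gamma=1$ and mean-field scaling is $\gamma=N$. We measure exactness through the evidence and the concentration of the posterior, since for $P>N$ the kernels have no Lebesgue density whose mode could be taken.

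Our contributions are:

- large deviation bounds for the kernels of all layers at finite width, with constants independent of the number and dimension of the inputs (Theorem 1);
- a proof that the forward-backward theory is exact in the proportional limit for every diverging $\gamma$, with an explicit error and no model for the data (Theorem 2);
- a proof that it fails for every bounded $\gamma$, at every depth and load, and that it captures order-one feature learning throughout its range of validity (Theorem 3).

## 2 Related works

Adaptive kernel equations were derived with methods of statistical physics by Seroussi et al. (2023), Fischer et al. (2024) and Lauditi et al. (2025). Rubin et al. (2025) treat the range between standard and mean-field scaling. Seroussi et al. already observed that a small readout suppresses corrections to the saddle point.

Rigorous large deviation principles for deep networks keep the input domain fixed. Andreis et al. (2026) treat the covariance process, Macci et al. (2026) give functional versions, and Papagiannouli et al. (2026) study the posterior. These works allow unbounded activations. Their posterior results are nontrivial in mean-field scaling, and they give no error bound that is uniform in the inputs.

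For one hidden layer, convexity yields dimension-free bounds on the mean-field free energy (Nitanda, 2024). The closest result for deep networks is that of Vaintrob and Hänni (2026). In mean-field scaling they show that infinite and polynomial width learn the same targets, up to polynomial slack. Their "lazy swap" estimate is a precursor of our Lemma 2. We identify the exponent itself at linear width, for all diverging $\gamma$.

At bounded $\gamma$, kernel renormalization is exact for linear networks (Li and Sompolinsky, 2021). For non-linear networks it is an ansatz (Pacelli et al., 2023; Baglioni et al., 2026a), and there is evidence that it breaks down when a few neurons condense (Baglioni et al., 2026b).

The sharp threshold uses the matrix small-ball inequality of Akbas and Sra (2026). We also give an argument by classical concentration, which does not use it and covers $\gamma/\ln N\to\infty$.

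## 3 Large deviation theory of the posterior at finite width

We consider $L\ge1$ hidden layers of width $N\ge8$ and a scalar output:
$$h^{(0)}(x)=W^{(0)}x+b^{(0)},\qquad h^{(l)}(x)=W^{(l)}\phi(h^{(l-1)}(x))+b^{(l)}\quad(1\le l\le L),\qquad f=h^{(L)}.$$
The parameters are independent centered Gaussians. Their variances are $g_0/D$ in $W^{(0)}$, $g_l/N$ in $W^{(l)}$ and $g_b$ in the biases, with $g_L=1/\gamma$. The inputs $x_1,\dots,x_P\in\mathbb R^D$ are the rows of $X$. The labels $Y\in\mathbb R^P$ carry Gaussian noise of variance $\kappa>0$. Put $C^{(0)}=g_0XX^{\mathsf T}/D+g_b\mathbf 1\mathbf 1^{\mathsf T}$.

**Standing assumption.** For some $B\ge1$, the function $\phi\in C^3(\mathbb R)$ and its first three derivatives are bounded by $B$. Also $g_1,\dots,g_{L-1}\in(0,B]$, $g_b\in[0,B]$ and $\max_jC^{(0)}_{jj}\le B$.

This covers erf and tanh. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The symbols $\Pr$ and $\mathbb E$ refer to the prior unless stated otherwise.

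### 3.1 Network prior and action

A *kernel* is a positive semidefinite $P\times P$ matrix. A *path* is a tuple of kernels $\Phi=(\Phi^{(1)},\dots,\Phi^{(L)})$, to which we attach $C^{(l)}=g_l\Phi^{(l)}+g_b\mathbf 1\mathbf 1^{\mathsf T}$. Let $h_i^{(l)}\in\mathbb R^P$ collect the preactivations of neuron $i$ on the inputs. The path of the network is
$$\hat\Phi^{(l)}=\frac1N\sum_{i=1}^N\phi(h_i^{(l-1)})\phi(h_i^{(l-1)})^{\mathsf T}.$$
Given the earlier layers, the $h_i^{(l)}$ are i.i.d. $\mathcal N(0,\hat C^{(l)})$, where $\hat C^{(0)}=C^{(0)}$. Hence the evidence is $p(Y|X)=\mathbb E\,\mathcal N(Y|0,\hat C^{(L)}+\kappa\mathbb I)$.

For a law $\mu$ on $\mathbb R^P$ let $\Phi[\mu]=\langle\phi(h)\phi(h)^{\mathsf T}\rangle_\mu$. The rate function of one layer is
$$I(A|C)=\sup_{S}\Big\{\operatorname{tr}SA-\ln\big\langle e^{\phi^{\mathsf T}S\phi}\big\rangle_{\mathcal N(0,C)}\Big\}=\min\big\{\mathrm{KL}(\mu\|\mathcal N(0,C)):\Phi[\mu]=A\big\}.$$
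The equality is the standard consequence of the theorems of Cramér and Sanov, with $\min\emptyset=\infty$. The function $I$ is jointly lower semicontinuous and convex in $A$. It is finite only if the entries of $A$ are bounded by $B^2$. The action of Fischer et al. is
$$\mathcal S(\Phi)=\ln\mathcal N(Y|0,C^{(L)}+\kappa\mathbb I)-\Gamma(\Phi),\qquad\Gamma(\Phi)=N\sum_{l=1}^LI(\Phi^{(l)}|C^{(l-1)}).$$

### 3.2 Large deviation bounds for any number of samples

We compare kernels by
$$\delta(A,A')=\sup_{|v|=1}\Big|\sqrt{v^{\mathsf T}Av}-\sqrt{v^{\mathsf T}A'v}\Big|,\qquad d(A,A')=\frac{\max\{\delta(A,A'),\,|\operatorname{diag}(A-A')|\}}{\sqrt P}.$$
For paths, $d$ is the maximum over layers. Put $\Gamma_\varepsilon(\hat\Phi)=\min\{\Gamma(\Phi):d(\Phi,\hat\Phi)\le\varepsilon\}$.

**Theorem 1.** For $R\ge1$ there is $K=K(B,L,R)$ with the following property. Let
$$(\varepsilon,\zeta)=\big(K/\sqrt M,\;KM\big)\ \text{ for an integer }1\le M\le N/4,\qquad\text{or}\qquad(\varepsilon,\zeta)=\big(K\sqrt{\ln N/N},\;K\ln N\big).\tag{1}$$
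Then, for all $N,P,D$ and all inputs:

(a) every path with $\Gamma(\Phi)\le RN$ satisfies $\Pr\big(d(\hat\Phi,\Phi)\le\varepsilon\big)\ge e^{-\Gamma(\Phi)-\zeta}$;

(b) $\mathbb E\exp\min\{\Gamma_\varepsilon(\hat\Phi),RN\}\le e^{\zeta}$.

By (b), for $0\le H\le RN$ the network is farther than $\varepsilon$ from $\{\Gamma\le H\}$ with probability at most $e^{-H+\zeta}$. So $\Gamma$ is the correct exponent, up to $o(N)$, at every resolution $\varepsilon\gg N^{-1/2}$. Resolution $o(N^{-1/2})$ is impossible (Appendix E).

The spectral form of $d$ matters. Entrywise errors of size $N^{-1/2}$ bound the error of $C^{(L)}$ in operator norm only by $P/(\gamma\sqrt N)$, which is small only for $\gamma\gg\sqrt N$.

The proof has two parts. Appendix A shows that the sublevel sets of $I(\cdot|C)$ depend on $C$ in a Lipschitz way, with a constant independent of $P$. Appendix B proves the theorem for one layer.

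### 3.3 Forward-backward equations in the proportional limit

Given symmetric matrices $\tilde C^{(l)}$, define
$$\Psi_l(h)=\frac{g_l}N\phi(h)^{\mathsf T}\tilde C^{(l)}\phi(h),\qquad\mathcal P^{(l-1)}\propto e^{\Psi_l}\,\mathcal N(0,C^{(l-1)}).$$
The equations of Fischer et al., including the term of order $1/N$ given in their appendix, are
$$C^{(l)}=g_l\Phi[\mathcal P^{(l-1)}]+g_b\mathbf 1\mathbf 1^{\mathsf T}\qquad(1\le l\le L),\tag{2}$$
$$\tilde C^{(l-1)}=\frac N2\big\langle\nabla^2\Psi_l+\nabla\Psi_l\nabla\Psi_l^{\mathsf T}\big\rangle_{\mathcal P^{(l-1)}}\qquad(2\le l\le L),\tag{3}$$
$$\tilde C^{(L)}=\tfrac12(C^{(L)}+\kappa\mathbb I)^{-1}\big(YY^{\mathsf T}-C^{(L)}-\kappa\mathbb I\big)(C^{(L)}+\kappa\mathbb I)^{-1}.\tag{4}$$

**Theorem 2.** Suppose that $|Y|^2\le B\kappa N$ and $\rho:=P/(N\gamma\kappa)\le1$. There is $K=K(B,L)$ such that the following holds with
$$\tau=\min\{\rho^{1/3},\sqrt{\rho\ln N}\},\qquad\Delta=K(N\tau+\ln N).$$

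(a) The action attains its maximum, and every maximizer solves (2)–(4).

(b) $|\ln p(Y|X)-\max\mathcal S|\le\Delta$.

(c) For $0\le s\le N$, with posterior probability at least $1-e^{\Delta-s}$, there is a path $\Phi$ with $\mathcal S(\Phi)\ge\max\mathcal S-s$ and $d(\hat\Phi,\Phi)\le K\tau/\sqrt{N\rho}$. This path satisfies
$$(1+K\tau)^{-2}(C^{(L)}+\kappa\mathbb I)\preceq\hat C^{(L)}+\kappa\mathbb I\preceq(1+K\tau)^2(C^{(L)}+\kappa\mathbb I).$$

In the proportional limit with fixed $\kappa$ and bounded labels, $\rho\sim\alpha/(\gamma\kappa)$. Thus $\gamma\to\infty$ gives $\tau\to0$ and $\Delta=o(N)$. The theorem also covers $P\gg N$, for instance with $\kappa\propto P/N$.

The solutions of (2)–(4) also predict the training loss $\mathcal L=\frac12\sum_j(f(x_j)-y_j)^2$, through the formula proposed by Fischer et al.

**Corollary.** Let $P/N\to\alpha$ and $\gamma\to\infty$, with bounded labels. For each $\kappa$, let $\tilde C^{(L)}$ belong to any maximizer. Then, for fixed $0<\kappa_1<\kappa_2$,
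$$\frac1P\int_{\kappa_1}^{\kappa_2}\Big|\langle\mathcal L\rangle_{\rm post}-\kappa^2\operatorname{tr}\tilde C^{(L)}-\frac{\kappa P}2\Big|\,d\kappa\to0.$$

## 4 Role of the output scale

The condition $\gamma\to\infty$ cannot be weakened, and it does not force the network into the NNGP regime. Let $\Phi_{\rm GP}$ be the NNGP path, which has $\Gamma=0$.

**Theorem 3.** Let $\phi=\operatorname{erf}$ and $g_b=0$. Fix $L$, $g_1,\dots,g_{L-1}$ and $\kappa$, and let $P/N\to\alpha\in(0,\infty)$.

(a) Let $C^{(0)}=\mathbb I$ and $1\le\gamma\le\gamma_0$ for a fixed $\gamma_0$. There is $c>0$ such that, for large $N$ and all labels with $|Y|^2\le cN$,
$$\ln p(Y|X)\ge\max\mathcal S+cN.$$

(b) Let $\gamma\to\infty$, with $\gamma$ and $D=P/\gamma\ge2$ integers. Take $D$ orthogonal inputs with $C^{(0)}_{jj}=1$, give each a label $\pm1$, and repeat each labeled input $\gamma$ times. There is $c>0$ such that, for large $N$,
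$$\ln p(Y|X)=\max\mathcal S+o(N)\ge\mathcal S(\Phi_{\rm GP})+cN.$$

For these networks with $\gamma\ge1$, Theorems 2 and 3(a) show that **the action gives the log-evidence to order $N$, uniformly over bounded data, if and only if $\gamma\to\infty$.** The failure at bounded $\gamma$ has a simple cause. The empirical kernel has a spectral bulk of positive width, and this bulk changes the determinant in the likelihood. No path of cost $O(N)$ reproduces it.

## 5 Discussion

The forward-backward theory applies on the whole range from slowly diverging feature scale to mean-field scaling. Its error does not depend on the input dimension or on the geometry of the data. At a fixed large $\gamma$, the error per sample is $O(\gamma^{-1/3})$ in the limit.

**Limitations.** We need a bounded smooth activation, which excludes ReLU, and our constants grow with depth. The action may have several maximizers. Theorem 2(c) therefore places the posterior near almost optimal paths, and we do not prove that these are near a single solution. We do not claim that the exponent $1/3$ is optimal.

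**Outlook.** Theorem 1 holds for any number of inputs, so test points can be added to the kernels at no cost. Turning this into a bound on predictions requires a stability theory for (2)–(4), which remains open.

## References

- Akbas, E., Sra, S. (2026). Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.
- Andreis, L., Bassetti, F., Hirsch, C. (2026). LDP for the covariance process in fully connected neural networks. *Electron. J. Probab.* 31.
- Baglioni, P., et al. (2026a). Kernel renormalization in Bayesian deep neural networks. arXiv:2605.29684.
- Baglioni, P., et al. (2026b). Two-fluid kernel renormalization. arXiv:2612.35680.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- Dupuis, P., Ellis, R. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley.
- Dwivedi, R., Mackey, L. (2021). Kernel thinning. *COLT.*
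- Fischer, K., Lindner, J., Dahmen, D., Ringel, Z., Krämer, M., Helias, M. (2024). Critical feature learning in deep neural networks. *ICML.* arXiv:2405.10761.
- Fuchs, C., Caves, C. (1995). Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.* 3.
- Goffin, J.-L., Hoffman, A. (1983). On the relationship between the Hausdorff distance and matrix distances of ellipsoids. *Linear Algebra Appl.* 52/53.
- Hsu, D., Kakade, S., Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.* 17.
- Lauditi, C., Bordelon, B., Pehlevan, C. (2025). Adaptive kernel predictors from feature-learning infinite limits of neural networks. *ICML.*
- Li, Q., Sompolinsky, H. (2021). Statistical mechanics of deep linear neural networks. *Phys. Rev. X* 11.
- Littlestone, N., Warmuth, M. (1986). Relating data compression and learnability. Technical report.
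- Macci, C., et al. (2026). Functional large deviations for wide deep neural networks. arXiv:2601.18276.
- Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. *NeurIPS.*
- Pacelli, R., et al. (2023). A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. *Nat. Mach. Intell.* 5.
- Papagiannouli, K., Trevisan, D., Zitto, G. P. (2026). Beyond NNGP. arXiv:2602.22925.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rubin, N., et al. (2025). From kernels to features. *ICML.* arXiv:2502.03210.
- Seroussi, I., Naveh, G., Ringel, Z. (2023). Separation of scales and a thermodynamic description of feature learning in some CNNs. *Nat. Commun.* 14.
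- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
- Vaintrob, D., Hänni, K. (2026). Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.

# Appendix

In Appendices A–C, $K$ depends only on $B,L,R$ and may change from line to line.

## A Stability of the rate function

### A.1 Aligning Gaussian factors

The quantity $\delta$ is the Hausdorff distance between covariance ellipsoids. Goffin and Hoffman (1983) compared it with matrix distances, and we need a comparison that is free of the dimension. The diagonalization below is modeled on Fuchs and Caves (1995).

**Lemma 1.** Any kernels $A,A'$ have square factors $A=GG^{\mathsf T}$ and $A'=G'G'^{\mathsf T}$ with $\|G-G'\|\le\frac\pi2\delta(A,A')$.

*Proof.* Let $\mathcal D(A,A')$ be the minimum of $\|G-G'\|$. Factors are unique up to an orthogonal matrix on the right, so $\mathcal D$ is a metric. It is at most $\|\sqrt A-\sqrt{A'}\|$. Adding a multiple of $\mathbb I$ to both kernels does not increase $\delta$, so by continuity we may assume $A,A'\succ0$.

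Put $E=A'-A$, $A_t=A+tE$ and $r_t=\delta(A,A')/(2\sqrt{t(1-t)})$ for $0<t<1$. By Cauchy–Schwarz,
$$|v^{\mathsf T}Ev|\le\delta(A,A')|v|\big(\sqrt{v^{\mathsf T}Av}+\sqrt{v^{\mathsf T}A'v}\big)\le2r_t|v|\sqrt{v^{\mathsf T}A_tv}.$$

We claim that $E=\sqrt{A_t}Z^{\mathsf T}+Z\sqrt{A_t}$ for some $Z$ with $\|Z\|\le r_t$. The matrices of this form make up a compact convex set. Its support function at a symmetric $S$ is $2r_t\operatorname{tr}H$, where $H=(SA_tS)^{1/2}$. So it suffices to show $\operatorname{tr}SE\le2r_t\operatorname{tr}H$ for invertible $S$.

Since $H\succ0$, there is a basis $(v_j)$ with $H=\sum v_jv_j^{\mathsf T}$ and $S=\sum s_jv_jv_j^{\mathsf T}$. Comparing the coefficients of $v_jv_j^{\mathsf T}$ in $H^2=SA_tS$ gives $|v_j|^2=s_j^2v_j^{\mathsf T}A_tv_j$. Hence
$$\operatorname{tr}SE\le2r_t\sum_j|s_j||v_j|\sqrt{v_j^{\mathsf T}A_tv_j}=2r_t\sum_j|v_j|^2=2r_t\operatorname{tr}H,$$
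which proves the claim.

Now $\sqrt{A_t}+sZ$ is a factor of $A_{t+s}+s^2ZZ^{\mathsf T}$. The square root is smooth on positive definite matrices, so $\mathcal D(A_t,A_{t+s})\le sr_t+O(s^2)$. Thus the Lipschitz function $t\mapsto\mathcal D(A,A_t)$ has derivative at most $r_t$ almost everywhere. Finally, $\int_0^1r_t\,dt=\frac\pi2\delta(A,A')$. ∎

### A.2 Passing through the non-linearity

Let $\|F\|_{\rm sg}=\inf\{\sigma>0:\mathbb Ee^{F^2/\sigma^2}\le2\}$. This is a norm, and conditional expectations do not increase it. The next proof uses independent Gaussian combinations as in the argument of Maurey and Pisier (Pisier, 1986).

**Lemma 2.** Let $\psi\in\{\phi,\phi^2\}$ and $z\sim\mathcal N(0,\mathbb I)$. Let the rows of $G$ and $G'$ have squared length at most $2B^3$. For every unit vector $v$,
$$\big\|v\cdot(\psi(G'z)-\psi(Gz))\big\|_{\rm sg}\le K\big(\|G-G'\|+|\operatorname{diag}(GG^{\mathsf T}-G'G'^{\mathsf T})|\big).$$

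*Proof.* Let $a_j,a_j'$ be the rows, and put $e_j=a_j'-a_j$ and $a_j^t=a_j+te_j$. Let $\psi_{j,t}$ be $\psi$ convolved with a centered Gaussian of variance $t(1-t)|e_j|^2$. Then $\psi_{j,0}=\psi_{j,1}=\psi$, and the first three derivatives of $\psi_{j,t}$ are bounded by $K$. The heat equation and the identity
$$e_j\cdot a_j^t+\tfrac12(1-2t)|e_j|^2=\tfrac12(|a_j'|^2-|a_j|^2)$$
give
$$\frac d{dt}\psi_{j,t}(a_j^t\cdot z)=T_j+\tfrac12(|a_j'|^2-|a_j|^2)\,\psi_{j,t}''(a_j^t\cdot z),$$
$$T_j=\psi_{j,t}'(a_j^t\cdot z)\,e_j\cdot z-(e_j\cdot a_j^t)\,\psi_{j,t}''(a_j^t\cdot z).$$
After summing against $v$, the last term of the derivative is at most $K|\operatorname{diag}(GG^{\mathsf T}-G'G'^{\mathsf T})|$ in absolute value. It remains to bound $\sum v_jT_j$ for fixed $t$.

Put $\chi_j=\psi_{j,t}'-|a_j^t|^2\psi_{j,t}'''$, so $|\chi_j|\le K$. Let $z'$ be an independent copy of $z$, and put $\chi_{j,s}(y)=\mathbb E\chi_j(y+\sqrt{2s}\,a_j^t\cdot z')$. The resolvent formula for the heat semigroup reads
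$$\int_0^\infty e^{-s}\chi_{j,s}\,ds=\psi_{j,t}'.$$
The Gaussian vectors $z_s=z+\sqrt{2s}\,z'$ and $\xi_s=z-z'/\sqrt{2s}$ are independent. Gaussian integration by parts in $z'$ gives
$$\mathbb E\big[\chi_j(a_j^t\cdot z_s)\,e_j\cdot\xi_s\,\big|\,z\big]=\chi_{j,s}(a_j^t\cdot z)\,e_j\cdot z-(e_j\cdot a_j^t)\,\chi_{j,s}'(a_j^t\cdot z).$$
If $a_j^t=0$, the last term is absent. Otherwise $\chi_{j,s}'=O(s^{-1/2})$, so we may integrate against $e^{-s}$. We obtain
$$\sum_jv_jT_j=\int_0^\infty e^{-s}\,\mathbb E[w_s\cdot\xi_s\,|\,z]\,ds,\qquad w_s=\sum_jv_j\chi_j(a_j^t\cdot z_s)\,e_j.$$
Here $|w_s|\le K\|G-G'\|$, and $w_s$ is independent of $\xi_s$. Therefore $\|w_s\cdot\xi_s\|_{\rm sg}\le K\|G-G'\|\sqrt{1+1/(2s)}$. Integrating over $s$ and $t$ finishes the proof. ∎

**Lemma 3.** Let $C,C'$ be kernels with diagonal entries at most $2B^3$, and let $I(A|C)\le R$. Then some kernel $A'$ satisfies $I(A'|C')\le I(A|C)$ and $d(A,A')\le Kd(C,C')$.

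*Proof.* Take factors $G,G'$ of $C,C'$ from Lemma 1, and let $\mu$ attain $I(A|C)$. Let $\nu$ have density $\frac{d\mu}{d\mathcal N(0,C)}(Gz)$ with respect to $\mathcal N(0,\mathbb I)$. Then $\mathrm{KL}(\nu\|\mathcal N(0,\mathbb I))=I(A|C)$, and $Gz$ has law $\mu$ under $\nu$.

Let $\mu'$ be the law of $G'z$ under $\nu$, and put $A'=\Phi[\mu']$. Data processing gives $I(A'|C')\le I(A|C)$. The Donsker–Varadhan inequality gives $\langle F^2\rangle_\nu\le(R+\ln2)\|F\|_{\rm sg}^2$ for every $F$. For unit $v$,
$$\big|\sqrt{v^{\mathsf T}A'v}-\sqrt{v^{\mathsf T}Av}\big|\le\big\|v\cdot(\phi(G'z)-\phi(Gz))\big\|_{L^2(\nu)},$$
$$v\cdot\operatorname{diag}(A'-A)=\big\langle v\cdot(\phi^2(G'z)-\phi^2(Gz))\big\rangle_\nu.$$
By Lemma 2, both are at most $K\sqrt P\,d(C,C')$. ∎

## B One layer at finite width

Let $h_1,\dots,h_N$ be i.i.d. with law $\pi=\mathcal N(0,C)$. The kernel of a finite family of vectors $\varphi$ is the average of $\varphi\varphi^{\mathsf T}$ over the family. Let $\hat A$ be the kernel of the $\phi(h_i)$.

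**Proposition 4.** Let $(\eta,\zeta)$ have either form in (1), with $K=K(B,R)$ large enough. Put $J=\min\{I(A|C):d(A,\hat A)\le\eta\}$. Then

(i) $\Pr(d(\hat A,A)\le\eta)\ge e^{-NI(A|C)-\zeta}$ whenever $I(A|C)\le R$;

(ii) $\mathbb Ee^{N\min(J,R)}\le e^\zeta$.

We use three elementary facts.

- **(F1)** For $a,b\ge0$ and $c\ge1$, if $|a-b|\le c\eta\max(\eta,\sqrt b)$, then $|\sqrt a-\sqrt b|\le c\eta$. Conversely, $|\sqrt a-\sqrt b|\le\eta$ implies $|a-b|\le3\eta\max(\eta,\sqrt b)$.
- **(F2)** Closed $d$-balls of kernels are compact and convex. If $A=\lambda A_1+(1-\lambda)A_2$ with $\lambda\le\frac12$, then $A_2-A=-\frac\lambda{1-\lambda}(A_1-A)$, so (F1) gives $d(A_2,A)\le3d(A_1,A)$.
- **(F3)** For laws $Q,Q_0$ and an event $E$, $\;Q(E)\ln(1/Q_0(E))\le\mathrm{KL}(Q\|Q_0)+\ln2$.

### B.1 Thinning a layer

We cite the following result.

**Matrix small-ball inequality** (Akbas and Sra, 2026, Theorem 1.1 and Eq. (1.3)). *There are universal $c_0,c_1>0$ with the following property. If real symmetric matrices $S_1,\dots,S_n$ and $r>0$ satisfy $\|\sum S_i^2\|\le c_0r^2$ and $\max_i\operatorname{tr}S_i^2\le c_0r^2$, then independent uniform signs $s_i$ satisfy*
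$$\Pr\Big(\Big\|\sum s_iS_i\Big\|<r\Big)\ge\exp\Big(-c_1r^{-2}\sum\operatorname{tr}S_i^2\Big).$$

Their theorem uses a variance parameter that is at most $4\|\sum S_i^2\|$, so it implies this form.

**Lemma 5.** Take $n$ pairs of vectors $\varphi_i^\pm\in[-B,B]^P$ and a real number $1\le m\le n$. There is a set $\mathcal G=-\mathcal G\subset\{\pm1\}^n$ of uniform measure at least $e^{-Km^2/n}$ with the following property. For $s\in\mathcal G$, the kernel of $(\varphi_i^{s_i})_i$ is within distance $K/\sqrt m$ of the kernel of all $2n$ vectors.

*Proof.* Put $Z_i^\pm=\varphi_i^\pm\varphi_i^{\pm\mathsf T}/(B^2P)$, so $\operatorname{tr}Z_i^\pm\le1$. Put
$$A=\frac1{2n}\sum_i(Z_i^++Z_i^-),\qquad E_i=\frac{Z_i^+-Z_i^-}{2n}.$$
The selected kernel, divided by $B^2P$, is $A+\sum s_iE_i$.

Let $\eta=m^{-1/2}$, and let $t$ run through $\eta,2\eta,4\eta,\dots$ up to the first value that is at least $1$. Put $T_t=(A+t^2\mathbb I)^{-1/2}$. Let $S_i$ be block diagonal, with one block $tT_tE_iT_t$ for each $t$ and one further block
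$$\begin{pmatrix}0&w_i^{\mathsf T}\\w_i&0\end{pmatrix},\qquad w_i=\sqrt P\operatorname{diag}E_i,\qquad|w_i|\le\frac1{2n}.$$
The positive semidefinite matrices $T_tZ_i^\pm T_t$ have trace at most $t^{-2}$. With $(U-U')^2\preceq2U^2+2U'^2$, this gives
$$\sum_i(tT_tE_iT_t)^2\preceq\frac1nT_tAT_t\preceq\frac1n\mathbb I,\qquad\operatorname{tr}(tT_tE_iT_t)^2\le\frac1{2n^2t^2}.$$
Summing the geometric series in $t$, we get $\|\sum S_i^2\|\le1/n$ and $\operatorname{tr}S_i^2\le2m/n^2$.

The small-ball inequality therefore applies with $r=c\eta$, for a universal $c\ge1$. It shows that $\mathcal G=\{s:\|\sum s_iS_i\|<r\}$ has the stated measure.

Let $s\in\mathcal G$. The last block controls the diagonal. For unit $v$, put $b=v^{\mathsf T}Av\le1$ and choose $t$ between $\max(\eta,\sqrt b)$ and twice that value. Then
$$\Big|\sum_is_i\,v^{\mathsf T}E_iv\Big|\le\frac rt(b+t^2)\le4c\eta\max(\eta,\sqrt b).$$
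Now apply (F1). ∎

Repeated halving is a standard device in discrepancy theory; see, for example, Dwivedi and Mackey (2021). We also track its entropy cost. A *transversal* of a collection of groups picks one member of each.

**Lemma 6.** Take $n$ groups of $2^k$ vectors in $[-B,B]^P$, and let $1\le M\le n$. There is a random transversal such that:

1. its choice in each group is uniformly distributed;
2. its law is at most $e^{KM}$ times the uniform law on transversals;
3. its kernel is always within $K/\sqrt M$ of the kernel of all vectors.

*Proof.* Run rounds $j=k-1,\dots,0$. In round $j$, pair the survivors within each group, which gives $n_j=2^jn$ pairs. Keep one vector of each pair, according to a uniform element of the set $\mathcal G$ of Lemma 5 with $m_j=2^{j/3}M$.

Since $\mathcal G=-\mathcal G$, each survivor passes each round with conditional probability $\frac12$. This proves 1. The joint law of all signs has density at most $\exp(K\sum_jm_j^2/n_j)\le e^{KM}$ with respect to independent uniform signs, which proves 2. The errors add up to $K\sum_jm_j^{-1/2}\le K/\sqrt M$, which proves 3. ∎

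### B.2 Proof of Proposition 4 for the first pair in (1)

*(i)* Let $\mu$ attain $I(A|C)$. Draw $N$ groups of $2^k$ independent samples from $\mu$, and apply Lemma 6 to their images under $\phi$. Let $Q$ be the law of the $N$ selected samples. Each marginal of $Q$ is $\mu$, and $Q\le e^{KM}\mu^{\otimes N}$. Hence
$$\mathrm{KL}(Q\|\pi^{\otimes N})=\mathrm{KL}(Q\|\mu^{\otimes N})+N\,\mathrm{KL}(\mu\|\pi)\le KM+NI(A|C).$$
As $k\to\infty$, the kernel of all samples tends to $A$ in probability. So $Q(d(\hat A,A)\le\eta)\to1$, and (F3) gives (i).

*(ii)* We use a sample compression argument, in the spirit of Littlestone and Warmuth (1986). Recall first that the kernel of $n'$ independent neurons lies in a compact convex set $\mathcal B$ with probability at most
$$\exp\big(-n'\min\nolimits_{\mathcal B}I(\cdot|C)\big)\tag{5}$$
(Csiszár, 1984). Indeed, condition on this event. The average marginal $\mu$ then has $\Phi[\mu]\in\mathcal B$, and $n'\,\mathrm{KL}(\mu\|\pi)$ is at most minus the logarithm of the probability.

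Choose $k$ with $n=\lfloor N/2^k\rfloor\in[M,2M)$, and split the first $n2^k$ neurons into $n$ groups. The others form a fraction less than $1/M$ of the layer, so omitting them moves the kernel by at most $B^2/\sqrt M$.

For a set $T$ of neurons, write $\hat A_T$ for its kernel. Call a transversal $T$ *good* if $d(\hat A_T,\hat A)\le\eta_0:=K/\sqrt M$. By Lemma 6, for every realization of the layer, a fraction at least $e^{-KM}$ of the transversals is good.

Let $\mathcal B_T$ be the ball of radius $4\eta_0$ around $\hat A_T$. Put $I_T=\min_{\mathcal B_T}I(\cdot|C)$ and $\eta=5\eta_0$. If $T$ is good, then $J\le I_T$. Also $\hat A_{T^c}\in\mathcal B_T$, by (F2) and $n\le N/2$. Therefore
$$e^{(N-2M)J}\le e^{KM}\operatorname*{avg}_T\;e^{(N-n)I_T}\,\mathbf 1\{\hat A_{T^c}\in\mathcal B_T\},$$
with $\infty\cdot0=0$. Given the neurons in $T$, the ball is fixed and the other neurons are independent. By (5), each term of the average has expectation at most $1$. Finally, $N\min(J,R)\le(N-2M)J+2MR$. ∎

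### B.3 Proof of Proposition 4 for the second pair in (1)

Let $(h_i)$ have an arbitrary joint law. Let $\mu_i$ be the conditional law of $h_i$ given its predecessors, and put $\bar A=\frac1N\sum\Phi[\mu_i]$. We claim that, for $t\ge2$,
$$d(\hat A,\bar A)\le K\sqrt{t/N}\quad\text{except with probability }6N^2e^{-t}.\tag{6}$$

Put $Z_i=\phi(h_i)\phi(h_i)^{\mathsf T}/(B^2P)$, with conditional mean $\bar Z_i$. For $|\theta|\le1$, the bounds $0\preceq Z_i\preceq\mathbb I$ give
$$\ln\mathbb E[e^{\theta Z_i}|h_{<i}]\preceq(e^\theta-1)\bar Z_i\preceq(\theta+\theta^2)\bar Z_i.$$
By Lieb's theorem, in the martingale form of Tropp (2011), the matrix $S=\sum_i(\theta Z_i-(\theta+\theta^2)\bar Z_i)$ satisfies $\mathbb E\operatorname{tr}e^S\le P$. As in Hsu et al. (2012), it follows that $\mathbb E\operatorname{tr}(e^S-\mathbb I-S)\le\theta^2N\le N$. Thus $\lambda_{\max}(S)\le t$ except with probability $2Ne^{-t}$.

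Take a union bound over $\theta=\pm j/N$ for $1\le j\le N$. For unit $v$, let $a$ and $b$ be $v^{\mathsf T}\hat Av$ and $v^{\mathsf T}\bar Av$ divided by $B^2P$. With $\eta_0=\sqrt{t/N}$, we get $|a-b|\le\theta b+\eta_0^2/\theta$ for each positive $\theta$ in the grid. Choose $\theta$ between $\min(1,\eta_0/\sqrt b)$ and half that value. This gives $|a-b|\le3\eta_0\max(\eta_0,\sqrt b)$, and (F1) applies.

The diagonal is handled by the inequality of Pinelis (1994): a Euclidean martingale with $N$ increments of length at most $c$ exceeds $c\sqrt{2Nt}$ with probability at most $2e^{-t}$. This proves (6).

Choose $t=K\ln N$ so that the exceptional probability is below $1/(NR+2)$, and let $\eta$ be the resulting radius. For (i), apply (6) and (F3) to $Q=\mu^{\otimes N}$, where $\mu$ attains $I(A|C)$. This gives the lower bound $e^{-NI(A|C)-2}$.

For (ii) we use the chain-rule method of Dupuis and Ellis (1997). Suppose that $\Pr(J>r)>e^{1-Nr}$ for some $0\le r\le R$, and let $Q$ be the prior conditioned on $J>r$. Then
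$$\mathbb E_Q\sum_i\mathrm{KL}(\mu_i\|\pi)=\mathrm{KL}(Q\|\pi^{\otimes N})<Nr-1.$$
By Markov's inequality, the sum is at most $Nr$ with $Q$-probability at least $1/(NR)$. With positive $Q$-probability, (6) holds as well. Convexity then gives $I(\bar A|C)\le r$, so $J\le r$, a contradiction.

Hence $\Pr(J>r)\le e^{1-Nr}$ for all $0\le r\le R$. Integrating gives $\mathbb Ee^{N\min(J,R)}\le1+eNR$. ∎

## C From one layer to the posterior

### C.1 Proof of Theorem 1

Consider paths with diagonal entries at most $B^2$. These include $\hat\Phi$ and all paths with finite $\Gamma$. For $l<L$, their matrices $C^{(l)}$ have diagonal entries at most $2B^3$, and $d(C^{(l)},C'^{(l)})\le Bd(\Phi^{(l)},\Phi'^{(l)})$.

Let $K_1$ be $B$ times the constant of Lemma 3, and take $(\eta,\zeta)$ from Proposition 4. Put $\varepsilon_0=0$, $\varepsilon_l=\eta+K_1\varepsilon_{l-1}$ and $\varepsilon=\varepsilon_L$. We prove the theorem with the pair $(\varepsilon,L\zeta)$.

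*(a)* Condition on the earlier layers, and suppose that $d(\hat\Phi^{(l-1)},\Phi^{(l-1)})\le\varepsilon_{l-1}$. This condition is empty for $l=1$. Lemma 3 gives a kernel $A$ within $K_1\varepsilon_{l-1}$ of $\Phi^{(l)}$ with $I(A|\hat C^{(l-1)})\le I(\Phi^{(l)}|C^{(l-1)})$. By Proposition 4(i), the event $d(\hat\Phi^{(l)},\Phi^{(l)})\le\varepsilon_l$ has conditional probability at least $\exp(-NI(\Phi^{(l)}|C^{(l-1)})-\zeta)$. Multiply over $l$.

*(b)* Let $J_l$ be the minimum of $I(A|\hat C^{(l-1)})$ over $d(A,\hat\Phi^{(l)})\le\eta$, attained at $A_l$. Successive conditioning and Proposition 4(ii) give
$$\mathbb E\exp\Big(N\sum_l\min(J_l,R)\Big)\le e^{L\zeta}.$$
Suppose that all $J_l\le R$. We build a path $\Phi$ layer by layer, applying Lemma 3 to $A_l$ and the pair $\hat C^{(l-1)},C^{(l-1)}$. This gives $I(\Phi^{(l)}|C^{(l-1)})\le J_l$ and $d(\Phi^{(l)},\hat\Phi^{(l)})\le\varepsilon_l$. So $\Gamma_\varepsilon(\hat\Phi)\le N\sum J_l$ in this case. In all cases it follows that $\min\{\Gamma_\varepsilon(\hat\Phi),RN\}\le N\sum_l\min(J_l,R)$. ∎

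### C.2 Proof of Theorem 2(b) and (c)

The action is upper semicontinuous and equals $-\infty$ outside a compact set, so it has a maximizer. Put $C_b=\kappa\mathbb I+g_b\mathbf 1\mathbf 1^{\mathsf T}$, and write
$$\ln\mathcal N(Y|0,C^{(L)}+\kappa\mathbb I)=-\tfrac12\ln\det(2\pi C_b)-V,\qquad V=\mathcal E+\Lambda,$$
$$\mathcal E=\tfrac12Y^{\mathsf T}(C^{(L)}+\kappa\mathbb I)^{-1}Y,\qquad\Lambda=\tfrac12\ln\det\big(\mathbb I+C_b^{-1}\Phi^{(L)}/\gamma\big).$$
On the paths considered in C.1 we have $0\le\mathcal E\le BN/2$ and $0\le\Lambda\le B^2N\rho/2$. Testing with the NNGP path shows that $F:=\min(V+\Gamma)\le B^2N$.

Apply Theorem 1 with $R=B^2+1$. If $\tau=\rho^{1/3}$, use the first pair in (1) with $M=\lceil N\rho^{1/3}/8\rceil$. Otherwise use the second pair. In both cases
$$\tau':=\varepsilon\sqrt{N\rho}\le K\tau,\qquad\zeta\le K(N\tau+\ln N).$$

Let $d(\hat\Phi,\Phi)\le\varepsilon$. For unit $v$, the square roots of $v^{\mathsf T}(\hat C^{(L)}+\kappa\mathbb I)v$ and $v^{\mathsf T}(C^{(L)}+\kappa\mathbb I)v$ differ by at most $\varepsilon\sqrt{P/\gamma}=\tau'\sqrt\kappa$. Both are at least $\sqrt\kappa$, so their ratio lies between $(1+\tau')^{-1}$ and $1+\tau'$. This is the matrix inequality in (c).

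Inverting that inequality and using $(1+\tau')^{-2}\ge1-2\tau'$ shows that the two values of $\mathcal E$ differ by at most $BN\tau'$. Since $\rho\le\tau$, we conclude that
$$|V(\hat\Phi)-V(\Phi)|\le\omega:=KN\tau.$$

Theorem 1(a), applied at a minimizer of $V+\Gamma$, now gives
$$\mathbb Ee^{-V(\hat\Phi)}\ge e^{-F-\omega-\zeta}.\tag{7}$$

For $0\le s\le N$, let $\mathcal A_s$ be the event that every path within $\varepsilon$ of $\hat\Phi$ has $V+\Gamma\ge F+s$. Since $V\ge0$ and $RN\ge F+s$, on this event
$$V(\hat\Phi)+\min\{\Gamma_\varepsilon(\hat\Phi),RN\}\ge F+s-\omega.$$
Theorem 1(b) gives
$$\mathbb E\big[e^{-V(\hat\Phi)}\mathbf 1_{\mathcal A_s}\big]\le e^{-F-s+\omega+\zeta}.\tag{8}$$
The event $\mathcal A_0$ is certain, so (7) and (8) prove (b). Their ratio bounds the posterior probability of $\mathcal A_s$, which proves (c) with $\Delta\ge2(\omega+\zeta)$. ∎

## D Forward-backward equations and training loss

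### D.1 Proof of Theorem 2(a)

Existence was shown in C.2. Let $\Phi_*$ be a maximizer. For a kernel $C$, let $U_l(C)$ be the maximum of
$$\ln\mathcal N(Y|0,C^{(L)}+\kappa\mathbb I)-N\sum_{k>l}I(\Phi^{(k)}|C^{(k-1)})$$
over the later layers, given $C^{(l)}=C$. We construct $\tilde C^{(l)}$ by downward induction so that, as $C\to C_*^{(l)}$ among kernels,
$$U_l(C)\ge U_l(C_*^{(l)})+\operatorname{tr}\tilde C^{(l)}(C-C_*^{(l)})-o(\|C-C_*^{(l)}\|).\tag{9}$$
For $l=L$, differentiation gives (9) with the matrix (4).

Assume (9) for $l$. Put $\pi=\mathcal N(0,C_*^{(l-1)})$ and $C[\mu]=g_l\Phi[\mu]+g_b\mathbf 1\mathbf 1^{\mathsf T}$, and let $\mathcal P\propto e^{\Psi_l}\pi$. A law $\mu$ attaining $I(\Phi_*^{(l)}|C_*^{(l-1)})$ maximizes $U_l(C[\mu])-N\,\mathrm{KL}(\mu\|\pi)$. Compare it with $(1-t)\mu+t\mathcal P$ and let $t\downarrow0$. By (9) and convexity of KL,
$$0\ge\langle\Psi_l\rangle_{\mathcal P}-\langle\Psi_l\rangle_\mu-\mathrm{KL}(\mathcal P\|\pi)+\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu\|\mathcal P).$$
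Thus $\mu=\mathcal P$, which is (2).

For $l\ge2$, keep $\Psi_l$ fixed. Put $\mathcal P_C\propto e^{\Psi_l}\mathcal N(0,C)$ and $w(C)=N\ln\langle e^{\Psi_l}\rangle_{\mathcal N(0,C)}$. Then
$$U_{l-1}(C)\ge U_l(C[\mathcal P_C])-N\langle\Psi_l\rangle_{\mathcal P_C}+w(C),\tag{10}$$
with equality at $C_*^{(l-1)}$. For $u\in C_b^2$, Price's formula
$$\langle u\rangle_{\mathcal N(0,C')}-\langle u\rangle_{\mathcal N(0,C)}=\frac12\int_0^1\operatorname{tr}\big[(C'-C)\langle\nabla^2u\rangle_{\mathcal N(0,C+t(C'-C))}\big]dt$$
holds for all kernels, including singular ones. It shows that $C[\mathcal P_C]$ is Lipschitz in $C$, and that the gradient of $w$ at $C_*^{(l-1)}$ is the matrix (3).

Up to a constant, $N\langle\Psi_l\rangle_{\mathcal P_C}$ equals $\operatorname{tr}\tilde C^{(l)}C[\mathcal P_C]$. When we insert (9) into (10), these linear terms cancel. What remains is (9) for $l-1$, with $\tilde C^{(l-1)}$ given by (3). ∎

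### D.2 Proof of the Corollary

Put $\beta=1/\kappa$, and define
$$u(\beta)=\ln\mathbb Ee^{-\beta\mathcal L}=\ln p(Y|X)+\tfrac P2\ln(2\pi\kappa),\qquad v(\beta)=\max\mathcal S+\tfrac P2\ln(2\pi\kappa).$$
The function $u$ is convex, and $-u'=\langle\mathcal L\rangle_{\rm post}$. The function $v$ is the maximum over $\Phi$ of the convex functions $\ln\langle e^{-\beta\mathcal L}\rangle_{\mathcal N(0,C^{(L)})}-\Gamma(\Phi)$, so it is convex too. Wherever $v$ is differentiable, its derivative is that of any maximizing function. By (4), this gives $-v'=\kappa^2\operatorname{tr}\tilde C^{(L)}+\kappa P/2$.

On compact subintervals of $(0,\infty)$, Theorem 2 gives $|u-v|\le\Delta=o(N)$ uniformly. There $v=O(N)$ by C.2, so $v'=O(N)$ by convexity. Comparing difference quotients gives, for small $r>0$ and almost every $\beta$,
$$|u'(\beta)-v'(\beta)|\le v'(\beta+r)-v'(\beta-r)+2\Delta/r.$$
The integral of the right side is $O(Nr+\Delta/r)$. Take $r=\sqrt{\Delta/N}$. ∎

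## E Proof of Theorem 3

Constants here may depend on the fixed parameters. We use $V$, $\mathcal E$ and $\Lambda$ from C.2, and $\|\cdot\|_F$ is the Frobenius norm.

### E.1 Bounded feature scale

The NNGP kernels are $q_l\mathbb I$, where $q_0=1$ and $q_l=g_l\langle\phi^2\rangle_{\mathcal N(0,q_{l-1})}$. Put $q=q_L$ and $\Lambda_0=\frac P2\ln(1+q/\kappa)$.

*The action.* Consider a path with $\Gamma\le RN$ for a fixed $R$, and put $\beta_l=\|\sqrt{C^{(l)}}-\sqrt{q_l}\,\mathbb I\|_F$. As in Lemma 3, the law attaining $I(\Phi^{(l+1)}|C^{(l)})$ is that of $\sqrt{C^{(l)}}z'$, where $z'$ has relative entropy at most $R$ with respect to $\mathcal N(0,\mathbb I)$. By the transport inequality of Talagrand (1996), $z'$ can be coupled to a standard Gaussian $z$ with $\mathbb E|z-z'|^2\le2R$. Hence
$$\big\|\sqrt{C^{(l)}}z'-\sqrt{q_l}\,z\big\|_{L^2}\le(\sqrt{q_l}+\beta_l)\sqrt{2R}+\beta_l.$$
Applying $\sqrt{g_{l+1}}\,\phi$ gives two vectors with second moment matrices $C^{(l+1)}$ and $q_{l+1}\mathbb I$. Their $L^2$ distance is at least $\beta_{l+1}$, as one sees by projecting on the eigenvectors of $C^{(l+1)}$. Since $\beta_0=0$ and $\phi$ is Lipschitz, induction yields
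$$\beta_L=O(1).\tag{11}$$

The map $x\mapsto\ln(1+x^2/\kappa)$ is Lipschitz, so (11) gives $\Lambda=\Lambda_0+O(\sqrt N)$. The minimizer of $V+\Gamma$ has $\Gamma=O(N)$. Therefore
$$\min(V+\Gamma)\ge\Lambda_0-O(\sqrt N).\tag{12}$$

*The network.* Condition on $\|\hat C^{(l-1)}\|=O(1)$. For unit $v$, the variables $v\cdot\phi(h_i^{(l-1)})$ are i.i.d., and they are centered because $\phi$ is odd. By Gaussian concentration, their sub-Gaussian norm is $O(1)$. Bernstein's inequality and a $\frac14$-net of size $9^P$ give $\|\hat C^{(l)}\|=O(1)$ except with probability $e^{-N}$. So all layers have bounded norm on an event $\Omega$ of probability at least $1-Le^{-N}$.

The law of large numbers for a single input gives $\mathbb E\operatorname{tr}\hat C^{(L)}=(q+o(1))P$.

Let $A$ be the conditional mean of $\hat C^{(L)}$ given $\hat C^{(L-1)}$. The sub-Gaussian bound gives $\|A\|=O(1)$ whenever $\|\hat C^{(L-1)}\|=O(1)$. Since $\hat C^{(L)}$ is an average of $N$ conditionally independent rank-one matrices, its conditional variance in Frobenius norm is at least $((\operatorname{tr}A)^2-\|A\|_F^2)/N$. All these quantities are bounded by a polynomial in $N$, so the complement of $\Omega$ is negligible. We obtain
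$$\mathbb E\big[\mathbf 1_\Omega\|\hat C^{(L)}-q\mathbb I\|_F^2\big]\ge(q^2\alpha^2-o(1))N.$$

Let $\lambda_j$ be the eigenvalues of $\hat C^{(L)}$, and put $x_j=(\lambda_j-q)/(q+\kappa)$. Then $2(\Lambda-\Lambda_0)=\sum_j\ln(1+x_j)$. We always have $\ln(1+x_j)\le x_j$, and on $\Omega$ we have $\ln(1+x_j)\le x_j-c_1x_j^2$ for some $c_1>0$. Thus $\mathbb E\Lambda(\hat\Phi)\le\Lambda_0-c_2N$ for some $c_2>0$. By Jensen's inequality,
$$-\ln\mathbb Ee^{-V(\hat\Phi)}\le\frac{|Y|^2}{2\kappa}+\Lambda_0-c_2N.$$
Comparison with (12) proves (a). ∎

*Optimality of the resolution in Theorem 1.* Take $P=2N$ and $\gamma=1$ in this example. By (11), every path with $\Gamma\le RN$ has all but $O(1)$ eigenvalues of $\Phi^{(L)}$ above $q/2$. The null space of $\hat\Phi^{(L)}$ has dimension at least $N$. For large $N$, it therefore contains a unit vector $v$ with $v^{\mathsf T}\Phi^{(L)}v\ge q/2$. Hence $d(\hat\Phi,\Phi)\ge\sqrt{q/(4N)}$ for every realization of the network.

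### E.2 Diverging feature scale

The equality in (b) is Theorem 2(b). For the inequality, keep the NNGP path up to $\Phi^{(L-1)}$. On the $D$ distinct inputs, the preactivations of the last hidden layer are then $\sqrt{q_{L-1}}\,z$ with $z\sim\mathcal N(0,\mathbb I_D)$.

Let $\sigma\in\{\pm1\}^D$ be their labels. For $0\le t\le1$, replace the law of $z$ by the equal mixture of $\mathcal N(\pm t\sigma/\sqrt D,\mathbb I_D)$. The likelihood ratio has second moment $\cosh t^2$, so the resulting path has $\Gamma\le N\ln\cosh t^2\le Nt^4/2$.

Put $\varphi_t=\phi(\sqrt{q_{L-1}}(\xi+t/\sqrt D))$ with $\xi\sim\mathcal N(0,1)$. The vector $Y$ is an eigenvector of $C^{(L)}$, with eigenvalue
$$\lambda_t=\mathbb E\varphi_t^2+(D-1)(\mathbb E\varphi_t)^2.$$
Since $\operatorname{erf}^2$ is even and increasing on $[0,\infty)$, we have $\mathbb E\varphi_t^2\ge\lambda_0$. Also
$$\mathbb E\varphi_t=\operatorname{erf}\Big(t\sqrt{\frac{q_{L-1}}{D(1+2q_{L-1})}}\Big).$$
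Hence $\lambda_t\ge\lambda_0+c_1t^2$, with $c_1>0$ independent of $D\ge2$. It follows that $\mathcal E=P/(2(\lambda_t+\kappa))$ decreases by at least $c_2Nt^2$. As $\Lambda=O(N/\gamma)$,
$$\max\mathcal S-\mathcal S(\Phi_{\rm GP})\ge N(c_2t^2-t^4/2)-O(N/\gamma).$$
A small fixed $t$ proves (b). ∎
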